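\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\hat p_{n,A}}
\newcommand{\phh}{\hat{\hat p}_{n,A}}
\newcommand{\ah}{\hat\alpha_n}
\newcommand{\ut}{\underline{t}}

\title{A short proof of uniform asymptotic normality for the projection
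based estimator of the spectral tail process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drees, Jan{\ss}en and Neblung proved that their projection based estimator
of the spectral tail process is uniformly asymptotically normal, whether the
index of regular variation is known or estimated. We give a short direct
proof, which uses no entropy bounds and no limit theory for sliding blocks.
Tightness follows from Doob's inequality, and the error of linearizing in the
estimated index has an elementary deterministic bound. Six of the original
assumptions are not needed.
\end{abstract}

\section{Introduction}

Large values of a time series tend to arrive in groups, and the damage they
cause depends on the shape of such a group as well as on its height. For a
stationary regularly varying series $(X_t)_{t\in\Z}$ in $(\R^d,\|\cdot\|)$,
both are described by the \emph{tail process} $Y$. This is the limit, in the
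sense of finite dimensional distributions (fidis), of $(X_t/u)_{t\in\Z}$
given $\|X_0\|>u$, as $u\to\infty$. By \citet[Theorems 2.1 and 3.1]{BS09},
there is an index $\alpha>0$ with $P\{\|Y_0\|>y\}=y^{-\alpha}$ for $y\ge1$,
and $\|Y_0\|$ is independent of the \emph{spectral tail process}
$\Theta:=Y/\|Y_0\|$. We fix a lag $i\in\Z$ and consider the estimation of
\[
 \mu(A):=P\{\Theta_i\in A\}.
\]

\citet{DSW15} and \citet{DDSW18} studied an empirical estimator of $\mu(A)$
and a variant based on the time change formula. \citet{DJN21}, cited as DJN
below, built an estimator on an invariance of the whole law of $\Theta$. To
describe it, let $a>0$ and let $x\in(\R^d)^\Z$ satisfy
$0<\|x\|_a^a:=\sum_h\|x_h\|^a<\infty$. Put
\[
 w_{h,a}(x):=\frac{\|x_h\|^a}{\|x\|_a^a},\qquad
 z_h(x):=\frac{x_{h+i}}{\|x_h\|},\qquad
 \xi_a(x,A):=\sum_{h\in\Z}w_{h,a}(x)\,\ind{A}(z_h(x)).
\]
We write $w_h$ and $\xi$ if $a=\alpha$. The probability measure
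$\xi_a(x,\cdot)$ does not change if $x$ is multiplied by a positive number or
replaced by a shift $T^jx:=(x_{j+h})_{h\in\Z}$. If $\|\Theta\|_\alpha<\infty$
a.s., then by \citet[Theorem 2.4]{J19}
\begin{equation}\label{eq:RS}
 E\Big[\sum_{h\in\Z}w_h(\Theta)\,F\big(T^h\Theta/\|\Theta_h\|\big)\Big]
 =E[F(\Theta)]\qquad\text{for all measurable }F\ge0 .
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
 E[\xi(Y,A)]=E[\xi(\Theta,A)]=\mu(A).
\end{equation}
Given thresholds $u_n$ and integers $s_n$, define the windows
$W_{n,t}:=(u_n^{-1}X_{t+h}\Ind{|h|\le s_n})_{h\in\Z}$, the number of
exceedances $N_n:=\sum_{t=1}^n\Ind{\|X_t\|>u_n}$, and
\[
 p_{n,A}(a):=\frac1{N_n}\sum_{t=1}^n\Ind{\|X_t\|>u_n}\,\xi_a(W_{n,t},A),
 \qquad
 \ah:=\frac{N_n}{\sum_{t=1}^n\log^+(\|X_t\|/u_n)} .
\]
The \emph{projection based estimators} of DJN are $\ph:=p_{n,A}(\alpha)$ and,
if $\alpha$ is unknown, $\phh:=p_{n,A}(\ah)$.

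The main result of DJN, their Theorem 2.3, is the asymptotic normality of
$\phh$ uniformly over a family of sets $A$; see also \citet{N21}. Its proof
applies the limit theorems for sliding blocks of \citet{DN21}, which extend
those of \citet{DR10}. This requires a bracketing entropy bound, a separate
continuity condition and a modification of one of these theorems. Six further
lemmas control a Taylor expansion of $p_{n,A}$. \citet{BW} also combine
empirical process theory with a Taylor expansion, for a different class of
estimators involving a Hill estimator.

We prove the theorem, together with its two counterparts for known $\alpha$,
directly. The argument rests on three observations.
\begin{enumerate}
\item The monotonicity assumption of DJN forces each set of the family to be
 an intersection of members of $q$ increasing families, as an orthant is.
 Moreover, the contribution of a block of observations is a measure in $A$,
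 which by Jensen's inequality may be replaced with a single random atom.
 Tightness then follows from $q$ applications of Doob's inequality.
\item The second derivative of $p_{n,A}$ never exceeds $(2s_n+1)/a^2$ in
 modulus, whatever the data are. The assumptions on the block lengths make
 this crude bound sufficient.
\item After truncation at a slowly growing level, one variance bound handles
 both the Hill estimator and the first derivative of $p_{n,A}$.
\end{enumerate}
Apart from the facts quoted above, we use only textbook probability, a
standard inequality for $\beta$-mixing sequences and the usual
characterization of weak convergence of bounded processes. The last two are
stated where they are used.

Several ingredients are borrowed. From DJN we keep the division into fidis,
tightness and linearization, the coordinatewise grids, and the use of
\eqref{eq:RS} to treat boundaries of sets and to identify the limit of the
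derivative. Blocking, truncation and the termwise passage to the limit in
covariances are standard for tail array sums; cf.\ \citet{DR10} and
\citet{KSW19}. Iterating Doob's inequality over the coordinates goes back to
\citet{W69} and \citet{C70}, and deducing tightness from fourth moments is
classical; cf.\ \citet{BW71}. The passage from measures to atoms is a version
of the familiar fact that monotone functions are mixtures of indicators.
Related uniform results for i.i.d.\ monotone processes of one parameter can
be found in \citet[Section 2.11]{VW96} and \citet{NPABJ}.

Section \ref{sec:asymp} contains the conditions and the three limit theorems,
and the Appendix contains the proofs. We write $y^\pm$ for the positive and
negative part of $y$, and $\log^\pm y:=(\log y)^\pm$. A term carrying a
weight that vanishes is interpreted as $0$. Processes indexed by a family
$\cA$ are regarded as elements of the space $\ell^\infty(\cA)$ of bounded
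functions with the supremum norm, and outer probability is used where needed.

\section{Asymptotics}\label{sec:asymp}

Let $\cA$ be a family of Borel sets in $\R^d$, and put
\[
 v_n:=P\{\|X_0\|>u_n\},\qquad \kappa_n:=nv_n,\qquad
 \mu_n(A):=E\big(\xi(W_{n,0},A)\,\big|\,\|X_0\|>u_n\big).
\]
By $\beta_k$ we denote the $\beta$-mixing coefficient between
$(X_t)_{t\le0}$ and $(X_t)_{t>k}$. The basic conditions and their labels are
those of DJN.
\begin{itemize}
\item[\bf(RV)] The series $(X_t)_{t\in\Z}$ is stationary and regularly
 varying with index $\alpha$.
\item[\bf(S)] $s_n\to\infty$, $\kappa_n\to\infty$, and for some integers
 $l_n,r_n$ one has $s_n\le l_n=o(r_n)$, $r_nv_n\to0$,
 $r_n=o(\sqrt{\kappa_n})$ and $\beta_{l_n}=o(r_n/n)$.
\item[\bf(BC)] For every $c\in(0,1]$ there are bounds
 \[
  e_{n,c}(k)\ge P\big(\|X_k\|>cu_n\,\big|\,\|X_0\|>cu_n\big),
  \qquad 1\le k\le r_n,
 \]
 with $e_{n,c}(k)\to e_{\infty,c}(k)$ for each $k$ and
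 $\sum_{k=1}^{r_n}e_{n,c}(k)\to\sum_{k=1}^\infty e_{\infty,c}(k)<\infty$.
\item[\bf(TC)] For some $c\in(0,1)$ and all $j\in\Z$,
 \[
  \lim_{m\to\infty}\limsup_{n\to\infty}
  E\Big(\sum_{|h|>m}w_h(W_{n,j})\Ind{\|X_{j+h}\|\le cu_n}
  \,\Big|\,\|X_0\|>u_n\Big)=0 .
 \]
\item[\bf(C$\Theta$)] $\mu(\partial A)=0$ for all $A\in\cA$.
\end{itemize}
We begin with known $\alpha$ and finitely many sets.

\begin{theorem}\label{th:fidi}
Under (RV), (S), (BC), (TC) and (C$\Theta$),
\begin{equation}\label{eq:known}
 \sqrt{\kappa_n}\big(\ph-\mu_n(A)\big)_{A\in\cA}\;\to\;
 \big(Z(A)-\mu(A)Z(\R^d)\big)_{A\in\cA}
\end{equation}
in the sense of fidis, where $Z$ is a centered Gaussian process with
\begin{equation}\label{eq:cov1}
 Cov(Z(A),Z(B))=\sum_{j\in\Z}
 E\big[(\|\Theta_j\|^\alpha\wedge1)\,\xi(\Theta,A)\,\xi(\Theta,B)\big].
\end{equation}
One may replace $\mu_n$ with $\mu$ if $\mu_n(A)-\mu(A)=o(\kappa_n^{-1/2})$
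for every $A\in\cA$.
\end{theorem}

Uniformity requires some structure of the family.
\begin{itemize}
\item[\bf(A*)] $\cA=\{A_t\mid t\in[0,1]^q\}$ for some $q\in\N$. Write
 $B_k(\tau):=A_{(1,\dots,1,\tau,1,\dots,1)}$, with $\tau$ in position $k$,
 and $B_k(\tau-):=\bigcup_{\sigma<\tau}B_k(\sigma)$. For all $1\le j,k\le q$:
 \begin{itemize}
 \item[(a)] $A_{(1,\dots,1)}=\R^d$, and $A_t=\emptyset$ if $t_j=0$;
 \item[(b)] for every $\sigma\in[0,1]$, the set
  $A_t\setminus A_{(t_1,\dots,t_{j-1},\sigma,t_{j+1},\dots,t_q)}$ is
  non-decreasing in $t_k$;
 \item[(c)] $\mu(\partial B_k(\tau-))=0$ for $\tau\in(0,1]$;
 \item[(d)] $\mu\big(\bigcap_{\sigma>\tau}B_k(\sigma)\setminus
  B_k(\tau)\big)=0$ for $\tau\in[0,1)$.
 \end{itemize}
\end{itemize}
Lower orthants are the standard example, provided $\Theta_i$ has continuous
marginal distributions.

\begin{theorem}\label{th:proc}
Under (RV), (S), (BC), (TC), (C$\Theta$) and (A*), the convergence
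\eqref{eq:known} holds weakly in $\ell^\infty(\cA)$. One may replace $\mu_n$
with $\mu$ if
\begin{equation}\label{eq:bias}
 \sup_{A\in\cA}|\mu_n(A)-\mu(A)|=o(\kappa_n^{-1/2}).
\end{equation}
\end{theorem}

When $\alpha$ is estimated, logarithms of large and of small observations
enter, and so does the bias of $\ah$. There is one condition for each.
\begin{itemize}
\item[\bf(BC')] There are bounds
 \[
  e_n'(k)\ge E\Big(\Ind{\|X_k\|>u_n}
  \Big(1\vee\log\frac{\|X_0\|}{u_n}\Big)
  \Big(1\vee\log\frac{\|X_k\|}{u_n}\Big)\,\Big|\,\|X_0\|>u_n\Big),
  \quad 1\le k\le r_n,
 \]
 with $e'_n(k)\to e'_\infty(k)$ for each $k$ and
 $\sum_{k=1}^{r_n}e'_n(k)\to\sum_{k=1}^\infty e'_\infty(k)<\infty$.
\item[\bf(M*)] $\displaystyle\lim_{m\to\infty}\limsup_{n\to\infty}
 E\Big(\sum_{|h|>m}w_h(W_{n,0})\log^-\frac{\|X_h\|}{u_n}
 \,\Big|\,\|X_0\|>u_n\Big)=0$.
\item[\bf(H)] $E\big(\log(\|X_0\|/u_n)\,\big|\,\|X_0\|>u_n\big)
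 =\alpha^{-1}+o(\kappa_n^{-1/2})$.
\end{itemize}

\begin{theorem}\label{th:main}
Under (RV), (S), (BC), (TC), (C$\Theta$), (A*), (BC'), (M*), (H) and
\eqref{eq:bias},
\[
 \sqrt{\kappa_n}\big(\phh-\mu(A)\big)_{A\in\cA}\;\to\;
 \big(Z(A)-(\mu(A)-\alpha d_A)Z(\R^d)-\alpha^2d_AZ_\phi\big)_{A\in\cA}
\]
weakly in $\ell^\infty(\cA)$. The constants
\[
 d_A:=-\sum_{h\in\Z}E\big[\ind{A}(\Theta_i)\,w_h(\Theta)\log\|\Theta_h\|\big]
\]
are bounded in $A$, and $(Z,Z_\phi)$ is centered Gaussian with covariances
\eqref{eq:cov1} and
\begin{align}
 Cov(Z(A),Z_\phi)&=\sum_{j\in\Z}E\big[(\|\Theta_j\|^\alpha\wedge1)\,
 \xi(\Theta,A)\,(\alpha^{-1}+\log^+\|\Theta_j\|)\big],\label{eq:cov2}\\
 Var(Z_\phi)&=\alpha^{-1}\sum_{j\in\Z}E\big[(\|\Theta_j\|^\alpha\wedge1)
 \big(2\alpha^{-1}+\big|\log\|\Theta_j\|\big|\big)\big].\label{eq:cov3}
\end{align}
\end{theorem}

\begin{rem}
These results contain Theorems 2.1--2.3 of DJN. Indeed, (A*) (a), (b) and (d)
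are parts (i), (ii) and (v) of their condition (A). Part (c) is the case of
their (A) (iv) in which all coordinates of the parameter but one exceed $1$.
Condition (M*) is part (iii) of their condition (M). Their assumptions
(A) (iii), (vi), (vii), (M) (i), (ii) and $\log^4n=o(nv_n)$ are not used.
\end{rem}

\appendix
\section{Proofs}

Conditions (RV), (S), (BC) and (TC) are assumed throughout, and $n$ is taken
sufficiently large. We denote by $\cC$ the algebra of Borel sets $A$ with
$\mu(\partial A)=0$.

\subsection{Proof of Theorem \ref{th:fidi}.}

By a \emph{functional} we mean a measurable real function of a sequence $x$
that vanishes if $\|x_0\|\le1$. The main examples are
\[
 g_A(x):=\Ind{\|x_0\|>1}\,\xi(x,A),\qquad \phi(x):=\log^+\|x_0\| .
\]
Let $\cF$ be the linear span of the $g_A$, $A\in\cC$, and let
$\psi(x):=\Ind{\|x_0\|>1}$. When (BC') is assumed, we include $\phi$ in the
span and take $\psi(x):=\Ind{\|x_0\|>1}(1\vee\log\|x_0\|)$ instead. In both
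cases, each $f\in\cF$ is bounded in modulus by a multiple of $\psi$. Define
\[
 Z_n(f):=\kappa_n^{-1/2}\sum_{t=1}^n\big(f(W_{n,t})-E[f(W_{n,t})]\big),
 \qquad
 c(f,g):=\sum_{j\in\Z}E[f(Y)g(T^jY)],
\]
and abbreviate $Z_n(A):=Z_n(g_A)$.

\begin{proposition}\label{prop:fidi}
The fidis of $(Z_n(f))_{f\in\cF}$ converge to those of a centered Gaussian
process with covariance function $c$.
\end{proposition}

By Skorokhod's representation theorem in $(\R^d)^\Z$, we may realize $Y$
together with sequences $Y^{(n)}$ such that $Y^{(n)}_h\to Y_h$ a.s.\ for all
$h$, where $Y^{(n)}$ has the law of $(X_t/u_n)_{t\in\Z}$ given
$\|X_0\|>u_n$. Let $V_{n,j}:=(Y^{(n)}_{j+h}\Ind{|h|\le s_n})_{h\in\Z}$ be the
corresponding windows. For functionals $f$ and $g$,
\begin{equation}\label{eq:cond}
 E[f(W_{n,0})]=v_nE[f(V_{n,0})],\qquad
 E[f(W_{n,0})g(W_{n,j})]=v_nE[f(V_{n,0})g(V_{n,j})].
\end{equation}

We pass to the limit in series by the following rule.
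\begin{itemize}
\item[\bf(L)] Suppose that, for each $h\in\Z$, the variables $U_{n,h}$ are
 uniformly integrable and tend to $U_h$ in probability, and that
 $\lim_m\limsup_n\sum_{|h|>m}E|U_{n,h}|=0$. Then $\sum_hE|U_h|<\infty$ and
 $\sum_hE|U_{n,h}-U_h|\to0$.
\end{itemize}
It holds because each term converges in $L_1$, and
$\sum_{|h|>m}E|U_h|\le\liminf_n\sum_{|h|>m}E|U_{n,h}|$ by Fatou's lemma.

\begin{lemma}\label{lem:weights}
$\|Y\|_\alpha<\infty$ a.s. For all $j,h\in\Z$ and $A\in\cC$, in probability,
\begin{gather*}
 \|V_{n,j}\|_\alpha\to\|Y\|_\alpha,\qquad \xi(V_{n,j},A)\to\xi(Y,A),\\
 \ind{A}(z_h(V_{n,j}))\to\ind{A}(z_{j+h}(Y))\quad\text{on }\{Y_{j+h}\ne0\}.
\end{gather*}
\end{lemma}

\begin{proof}
Fix $j$, let $m\ge|j|$ and put $\rho_{n,m}:=\sum_{|h|>m}w_h(V_{n,j})$. With
$c$ from (TC), the terms for which $\|Y^{(n)}_{j+h}\|>c$ contribute at most
\[
 \frac{P\{\|X_0\|>cu_n\}}{v_n}\cdot2\sum_{m-|j|<k\le r_n}e_{n,c}(k)
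\]
to $E[\rho_{n,m}]$, and the fraction tends to $c^{-\alpha}$. The other terms
are those in (TC). Hence (BC) and (TC) give
\begin{equation}\label{eq:rho}
 \lim_{m\to\infty}\limsup_{n\to\infty}E[\rho_{n,m}]=0 .
\end{equation}
Next, as $n\to\infty$,
\begin{equation}\label{eq:K}
 (1-\rho_{n,m})\|V_{n,j}\|_\alpha^\alpha
 =\sum_{|h|\le m}\|Y^{(n)}_{j+h}\|^\alpha
 \to\sum_{|h|\le m}\|Y_{j+h}\|^\alpha\qquad\text{a.s.}
\end{equation}
Since $\liminf_n\|V_{n,j}\|_\alpha\ge\|Y\|_\alpha$, it follows that
$\rho_{n,m}\to1$ on $\{\|Y\|_\alpha=\infty\}$ for every $m$. By
\eqref{eq:rho}, this event has probability $0$. Letting first $n$ and then
$m$ tend to $\infty$, we now obtain $\|V_{n,j}\|_\alpha\to\|Y\|_\alpha$ from
\eqref{eq:rho} and \eqref{eq:K}. Thus $w_h(V_{n,j})\to w_{j+h}(Y)$ in
probability.

By \eqref{eq:mean}, $\xi(Y,\partial A)=0$ a.s. So
$z_{j+h}(Y)\notin\partial A$ a.s.\ on $\{Y_{j+h}\ne0\}$, which gives the
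convergence of the indicators. Therefore each term of the series
$\xi(V_{n,j},A)$ converges, with limit $0$ where $Y_{j+h}=0$. Now apply (L),
using \eqref{eq:rho}.
\end{proof}

For functionals $f_n$ and $f$, write $f_n\rightsquigarrow f$ if
$|f_n|\le C\psi$ for some constant $C$ and $f_n(V_{n,j})\to f(T^jY)$ in
probability for all $j$. Since $\|Y_0\|$ has a continuous law and is
independent of $\Theta$, we have $P\{\|Y_j\|=1\}=0$. So Lemma
\ref{lem:weights} shows that $f\rightsquigarrow f$ for all $f\in\cF$. Put
\[
 Q_n(f):=\sum_{|j|<r_n}E|f(V_{n,0})f(V_{n,j})| .
\]

\begin{lemma}\label{lem:cov}
If $f_n\rightsquigarrow f$ and $g_n\rightsquigarrow g$, then
$Q_n(f_n)\to c(|f|,|f|)<\infty$ and
\[
 \sum_{|j|<r_n}\Big(1-\frac{|j|}{r_n}\Big)E[f_n(V_{n,0})g_n(V_{n,j})]
 \to c(f,g)=c(g,f).
\]
\end{lemma}

\begin{proof}
Potter's bound gives $P\{\|X_0\|>u_ne^y\}\le2v_ne^{-\alpha y/2}$ for
$y\ge0$. So, by stationarity,
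\begin{equation}\label{eq:psi1}
 E[\psi(V_{n,j})^4]\le v_n^{-1}E[\psi(W_{n,0})^4]=O(1).
\end{equation}
By \eqref{eq:cond} and stationarity,
$E[f_n(V_{n,0})g_n(V_{n,j})]=E[g_n(V_{n,0})f_n(V_{n,-j})]$, and the same
holds for $\psi$. Thus (BC) with $c=1$, respectively (BC'), yields
\begin{equation}\label{eq:psi2}
 \lim_{m\to\infty}\limsup_{n\to\infty}
 \sum_{m<|j|<r_n}E[\psi(V_{n,0})\psi(V_{n,j})]=0 .
\end{equation}
Hence (L) applies to $U_{n,j}=\Ind{|j|<r_n}|f_n(V_{n,0})f_n(V_{n,j})|$ and to
$U_{n,j}=(1-|j|/r_n)^+f_n(V_{n,0})g_n(V_{n,j})$. The second limit is
symmetric because the sums are.
\end{proof}

We now introduce blocks. Split $\{1,\dots,n\}$ into consecutive intervals
whose lengths are alternately $r_n$ and $3l_n$, the last one being cut off at
$n$. Let $\cI_1$ and $\cI_2$ be the classes of long and of short intervals.
The total length of the short ones is $o(n)$. Put
\[
 M_I(f):=\kappa_n^{-1/2}\sum_{t\in I}f(W_{n,t}),\qquad
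 Z_{n,e}(f):=\sum_{I\in\cI_e}\big(M_I(f)-E[M_I(f)]\big),\quad e=1,2,
\]
so that $Z_n=Z_{n,1}+Z_{n,2}$. By \eqref{eq:cond},
\begin{equation}\label{eq:block}
 E[M_I(f)^2]=\frac1n\sum_{|j|<|I|}(|I|-|j|)\,E[f(V_{n,0})f(V_{n,j})]
 \le\frac{|I|}{n}\,Q_n(f).
\end{equation}

If $m$ stretches of the series are separated by gaps of at least $l$
observations, then their joint law is within total variation distance
$(m-1)\beta_l$ of the product of their laws \citep{E84}. The stretches used
by the intervals of one class are separated by at least $3l_n-2s_n\ge l_n$
observations. Let $M_I^*$ and $Z^*_{n,e}$ be computed from independent copies
of these stretches. Then replacing $Z_{n,e}$ with $Z^*_{n,e}$ changes
probabilities by at most $(n/r_n)\beta_{l_n}\to0$. Since
$Var(Z^*_{n,e}(f))\le Q_n(f)$ by \eqref{eq:block}, we obtain for arbitrary
functionals $f_n$ that
\begin{equation}\label{eq:negl}
 Q_n(f_n)\to0\quad\Longrightarrow\quad Z_n(f_n)=o_P(1).
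\end{equation}
Finally, using (S), we fix levels $b_n\to\infty$ with
$b_nr_n=o(\sqrt{\kappa_n})$.

\begin{proof}[Proof of Proposition \ref{prop:fidi}]
By the Cram\'er--Wold device it suffices to treat a single $f\in\cF$. Let
$f_n:=f\Ind{|f|\le b_n}$. Then $f_n\rightsquigarrow f$ and
$f-f_n\rightsquigarrow0$, so $Z_n(f-f_n)=o_P(1)$ by Lemma \ref{lem:cov} and
\eqref{eq:negl}. Moreover, $Var(Z^*_{n,2}(f_n))\to0$ by \eqref{eq:block}.

It remains to consider $Z^*_{n,1}(f_n)$. Its summands are independent,
centered and bounded by $2b_nr_n/\sqrt{\kappa_n}\to0$. There are
$(1+o(1))n/r_n$ complete long intervals. By \eqref{eq:block} and Lemma
\ref{lem:cov}, each of them contributes the variance
\[
 \frac{r_n}{n}\Big(c(f,f)+o(1)-r_nv_n\big(E[f_n(V_{n,0})]\big)^2\Big)
 =\frac{r_n}{n}\big(c(f,f)+o(1)\big),
\]
while an incomplete one contributes $O(r_n/n)$. The Lindeberg--Feller theorem
gives the limit $\mathcal N(0,c(f,f))$.
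\end{proof}

To evaluate $c$, condition on $\Theta$ and write $\theta:=\|\Theta_j\|$. The
variable $\log\|Y_0\|$ is exponential with mean $1/\alpha$. So the event
$\{\|Y_j\|>1\}$ has probability $\theta^\alpha\wedge1$. By lack of memory,
given this event, $(\log\|Y_0\|,\log\|Y_j\|)$ is distributed as
$(\mathcal E+\log^-\theta,\mathcal E+\log^+\theta)$, where $\mathcal E$ is
again exponential with mean $1/\alpha$. The second coordinate has mean
$\alpha^{-1}+\log^+\theta$, and the product of the two has mean
$2\alpha^{-2}+\alpha^{-1}|\log\theta|$. As
$\xi(T^jY,\cdot)=\xi(\Theta,\cdot)$, this shows that $c(g_A,g_B)$,
$c(g_A,\phi)$ and $c(\phi,\phi)$ are given by \eqref{eq:cov1},
\eqref{eq:cov2} and \eqref{eq:cov3}.

\begin{proof}[Proof of Theorem \ref{th:fidi}]
By Proposition \ref{prop:fidi},
$N_n/\kappa_n=1+\kappa_n^{-1/2}Z_n(\R^d)\to1$ in probability. By Lemma
\ref{lem:weights} and \eqref{eq:mean},
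$\mu_n(A)=E[\xi(V_{n,0},A)]\to\mu(A)$ for all $A\in\cC$. The theorem now
follows from Proposition \ref{prop:fidi} and the identity
\begin{equation}\label{eq:ratio}
 \sqrt{\kappa_n}\big(\ph-\mu_n(A)\big)
 =\frac{\kappa_n}{N_n}\big(Z_n(A)-\mu_n(A)Z_n(\R^d)\big),
\end{equation}
which holds whenever $N_n>0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:proc}.}

From here on we also assume (C$\Theta$) and (A*).

\begin{proposition}\label{prop:proc}
$(Z_n(A))_{A\in\cA}$ converges weakly in $\ell^\infty(\cA)$ to a tight
version of $Z$. Under (BC') this holds jointly with $Z_n(\phi)\to Z_\phi$.
\end{proposition}

We first determine the form of the sets. Taking $\sigma=0$ in (A*) (b) shows
that $A_t$ is non-decreasing in each coordinate. In fact,
\begin{equation}\label{eq:product}
 A_t=B_1(t_1)\cap\dots\cap B_q(t_q).
\end{equation}
The inclusion ``$\subset$'' follows from monotonicity. If $y\notin A_t$, let
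$j$ be the smallest index with $y\notin A_{(t_1,\dots,t_j,1,\dots,1)}$. Then
\[
 y\in A_{(t_1,\dots,t_{j-1},1,1,\dots,1)}\setminus
 A_{(t_1,\dots,t_{j-1},t_j,1,\dots,1)} .
\]
By (A*) (b), this remains true when $t_1,\dots,t_{j-1}$ are raised to $1$.
Hence $y\notin B_j(t_j)$, which proves \eqref{eq:product}.

The next lemma reduces the oscillation of a measure over $\cA$ to its
behavior on finitely many thin strips.

\begin{lemma}\label{lem:strips}
Let $\nu\ll\mu$ be a finite measure.
\begin{itemize}
\item[(i)] For each $\eps>0$ there are a map $t\mapsto\ut$ of $[0,1]^q$ into
 itself with finite range and a finite family $\cS\subset\cC$ such that
 $\max_{S\in\cS}\nu(S)\le\eps$, $\sum_{S\in\cS}\nu(S)\le q\nu(\R^d)$ and,
 for every finite signed measure $G$,
 \begin{equation}\label{eq:osc}
  \sup_t|G(A_t)-G(A_{\ut})|\le q\max_{S\in\cS}\sup_t|G(A_t\cap S)| .
 \end{equation}
\item[(ii)] If random finite measures $\nu_n$ satisfy $\nu_n(A)\to\nu(A)$ in
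 probability for all $A\in\cC$, then
 $\sup_{A\in\cA}|\nu_n(A)-\nu(A)|=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $k$. The function $\tau\mapsto\nu(B_k(\tau))$ is non-decreasing,
bounded and, by (A*) (d), right-continuous. So there is a grid
$0=\tau_0<\dots<\tau_J=1$ such that each of the disjoint strips
$S_{k,j}:=B_k(\tau_j-)\setminus B_k(\tau_{j-1})$ has $\nu$-measure at most
$\eps$. They belong to $\cC$ by (C$\Theta$) and (A*) (c). Let $\cS$ consist
of the strips for all $k$, and obtain $\ut$ by rounding each coordinate of
$t$ down to its grid.

Carry out the rounding one coordinate at a time. A coordinate equal to $1$
stays fixed. By \eqref{eq:product}, lowering the $k$-th coordinate of a point
$u$ from $u_k\in[\tau_{j-1},\tau_j)$ to $\tau_{j-1}$ removes exactly the set
$A_u\cap S_{k,j}$ from $A_u$. This gives \eqref{eq:osc}.

(ii) Apply \eqref{eq:osc} to $\nu_n$ and to $\nu$. The supremum in question
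is then at most
\[
 \max_t|\nu_n(A_{\ut})-\nu(A_{\ut})|+q\max_{S\in\cS}\nu_n(S)+q\eps
 \le2q\eps+o_P(1).\qedhere
\]
\end{proof}

On each strip we use the following maximal inequality.

\begin{lemma}\label{lem:max}
Let $M_1,\dots,M_m$ be random measures on $\R^d$ with bounded total masses,
and let $G:=\sum_b(M_b-E[M_b])$. Then $\sup_t|G(A_t)|$ is measurable. If the
$M_b$ are independent, then
\[
 E\Big[\sup_tG(A_t)^4\Big]\le
 C_q\,E\Big[\Big(\sum_{b}M_b(\R^d)^2\Big)^2\Big],
 \qquad C_q:=48\,(4/3)^{4q}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda:=\sum_bE[M_b]$. Let $D\subset[0,1]$ be the countable set
consisting of the rationals and the discontinuities of the monotone functions
$\tau\mapsto\Lambda(B_k(\tau))$. Given $t$ and $\delta>0$, by
\eqref{eq:product} there are $t'\le t\le t''$ in $D^q$ with
$\Lambda(A_{t''}\setminus A_{t'})\le\delta$. Then
$G(A_{t'})-\delta\le G(A_t)\le G(A_{t''})+\delta$. So the supremum may be
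taken over $D^q$, and it is measurable. By monotone convergence it suffices
to bound the maximum over $D_0^q$, where $D_0\subset D$ is finite and
contains $1$.

Let $\epsilon_b$ be independent symmetric signs, independent of the $M_b$.
Symmetrization gives
\[
 E\Big[\max_tG(A_t)^4\Big]\le
 16\,E\Big[\max_t\Big(\sum_b\epsilon_bM_b(A_t)\Big)^4\Big].
\]
Condition on the $M_b$, put $m_b:=M_b(\R^d)$, and discard the indices with
$m_b=0$. Draw points $\zeta_b$ with laws $M_b/m_b$, independently of each
other and of the signs, and let
\[
 R(t):=\sum_b\epsilon_bm_b\ind{A_t}(\zeta_b)
 =\sum_b\epsilon_bm_b\prod_{k=1}^q\ind{B_k(t_k)}(\zeta_b).
\]
Averaging $R(t)$ over the points returns $\sum_b\epsilon_bM_b(A_t)$. By
Jensen's inequality it is therefore enough to bound $E[\max_tR(t)^4]$.

Condition on the points as well. As $t_1$ increases, further summands enter
$R$, each with its own independent sign. Hence
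$t_1\mapsto(R(t))_{t_2,\dots,t_q}$ is a vector-valued martingale, and its
maximum norm is a submartingale. Doob's $L_4$-inequality allows us to replace
the maximum over $t_1$ with the value at $t_1=1$, at the cost of a factor
$(4/3)^4$. Doing the same for the other coordinates, we get
\[
 E\Big[\max_tR(t)^4\Big]\le(4/3)^{4q}\,
 E\Big[\Big(\sum_b\epsilon_bm_b\Big)^4\Big]
 \le3\,(4/3)^{4q}\Big(\sum_bm_b^2\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proc}]
We use the following criterion \citep[Theorem 18.14]{V98}. Bounded processes
converge weakly to a tight limit if their fidis converge and, for all
$x,\delta>0$, the index set has a finite partition such that the largest
oscillation within a cell exceeds $x$ with outer probability at most
$\delta+o(1)$.

The measure
\[
 \nu(A):=E\Big[\xi(Y,A)\sum_{j\in\Z}\Ind{\|Y_j\|>1}\Big]
\]
has finite mass $c(g_{\R^d},g_{\R^d})$, and $\nu\ll\mu$ by \eqref{eq:mean}.
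Given $\eps>0$, choose $\ut$ and $\cS$ as in Lemma \ref{lem:strips}. For
$S\in\cS$ and $e\in\{1,2\}$, apply Lemma \ref{lem:max} to the independent
measures $A\mapsto M_I^*(g_{A\cap S})$, $I\in\cI_e$. Their masses
$M_I^*(g_S)$ are at most $r_n/\sqrt{\kappa_n}$, so by independence and
\eqref{eq:block},
\[
 E\Big[\sup_tZ^*_{n,e}(g_{A_t\cap S})^4\Big]
 \le C_q\,E\Big[\Big(\sum_{I\in\cI_e}M_I^*(g_S)^2\Big)^2\Big]
 \le C_q\Big(Q_n(g_S)^2+\frac{r_n^2}{\kappa_n}Q_n(g_S)\Big).
\]
Here $r_n^2/\kappa_n\to0$, and $Q_n(g_S)\to c(g_S,g_S)\le\nu(S)$ by Lemma
\ref{lem:cov}. Apply Markov's inequality, return from $Z^*_{n,e}$ to
$Z_{n,e}$, and sum over $e$ and $S$. In view of \eqref{eq:osc}, this gives
\[
 \limsup_{n\to\infty}P\Big\{\sup_t|Z_n(A_t)-Z_n(A_{\ut})|>2qx\Big\}
 \le\frac{2C_q}{x^4}\sum_{S\in\cS}\nu(S)^2
 \le\frac{2qC_q\nu(\R^d)}{x^4}\,\eps
\]
for all $x>0$. Choose one parameter $t$ for each set in $\cA$ and group the
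sets according to the value of $\ut$. As $x$ and $\eps$ are arbitrary, these
are the required partitions. Under (BC') we add $\{\phi\}$ as a further cell.
The fidis converge by Proposition \ref{prop:fidi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:proc}]
By Lemma \ref{lem:strips} (ii), $\mu_n\to\mu$ uniformly on $\cA$. Combine
this with \eqref{eq:ratio} and Proposition \ref{prop:proc}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}.}

By (H),
\[
 \ah=\frac{1+\kappa_n^{-1/2}Z_n(\R^d)}
 {\alpha^{-1}+\kappa_n^{-1/2}(Z_n(\phi)+o(1))},
\]
and so Proposition \ref{prop:fidi} yields
\begin{equation}\label{eq:hill}
 \sqrt{\kappa_n}(\ah-\alpha)=\alpha Z_n(\R^d)-\alpha^2Z_n(\phi)+o_P(1)
 =O_P(1).
\end{equation}
The two lemmas below show that $|p_{n,A}''(a)|\le(2s_n+1)/a^2$ for all $a>0$,
and that $p'_{n,A}(\alpha)$ tends in probability to the bounded function
$d_A$, uniformly on $\cA$. By Taylor's formula,
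\[
 \sup_{A\in\cA}\big|\phh-\ph-(\ah-\alpha)p'_{n,A}(\alpha)\big|
 \le\frac{(2s_n+1)(\ah-\alpha)^2}{2(\ah\wedge\alpha)^2}
 =O_P\Big(\frac{s_n}{\kappa_n}\Big).
\]
This is $o_P(\kappa_n^{-1/2})$, because $s_n\le r_n=o(\sqrt{\kappa_n})$.
Together with \eqref{eq:ratio}, \eqref{eq:bias} and \eqref{eq:hill}, we
obtain
\[
 \sqrt{\kappa_n}\big(\phh-\mu(A)\big)
 =Z_n(A)-\mu(A)Z_n(\R^d)+d_A\big(\alpha Z_n(\R^d)-\alpha^2Z_n(\phi)\big)
 +o_P(1)
\]
uniformly in $A\in\cA$. Proposition \ref{prop:proc} and the continuous
mapping theorem complete the proof.\qed

\medskip
It remains to prove the two lemmas. The first applies to $p_{n,A}$ with
$N=2s_n+1$, since $p_{n,A}$ is an average of functions
$a\mapsto\xi_a(W_{n,t},A)$.

\begin{lemma}\label{lem:taylor}
If $x\ne0$ has at most $N$ non-zero entries, then for all $a>0$ and all Borel
sets $A$,
\[
 \partial_a\xi_a(x,A)=\sum_hw_{h,a}(x)\log\|x_h\|\,
 \big(\ind{A}(z_h(x))-\xi_a(x,A)\big),\qquad
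 |\partial_a^2\xi_a(x,A)|\le\frac{N}{a^2}.
\]
\end{lemma}

\begin{proof}
Put $L_h:=\log\|x_h\|$, $\bar L:=\sum_hw_{h,a}L_h$ and
$\sigma^2:=\sum_hw_{h,a}(L_h-\bar L)^2$. Then
$\partial_aw_{h,a}=w_{h,a}(L_h-\bar L)$ and $\partial_a\bar L=\sigma^2$. This
gives the first formula, and also
\[
 \partial_a^2\xi_a(x,A)
 =\sum_hw_{h,a}(L_h-\bar L)^2\ind{A}(z_h)-\sigma^2\xi_a(x,A),
\]
which is a difference of two numbers in $[0,\sigma^2]$. By scale invariance
we may assume $\max_h\|x_h\|=1$. Then $w_{h,a}\le\|x_h\|^a$, and so
\[
 \sigma^2\le\sum_hw_{h,a}L_h^2\le N\sup_{0<y\le1}y^a\log^2y
 =\frac{4N}{e^2a^2}\le\frac N{a^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deriv}
Under (BC') and (M*), $\sup_{A\in\cA}|d_A|<\infty$ and
$\sup_{A\in\cA}|p'_{n,A}(\alpha)-d_A|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\lambda_h(x):=w_h(x)\log\|x_h\|$ and
\begin{align*}
 \eta_A^\pm(x)&:=\Ind{\|x_0\|>1}\sum_h\big(\lambda_h^\pm(x)\ind{A}(z_h(x))
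 +\lambda_h^\mp(x)\,\xi(x,A)\big),\\
 \nu_n^\pm(A)&:=\frac1{\kappa_n}\sum_{t=1}^n\eta_A^\pm(W_{n,t}),\qquad
 \nu^\pm(A):=E[\eta_A^\pm(Y)].
\end{align*}
All of these are measures in $A$, and $\nu^\pm\ll\mu$ by \eqref{eq:mean}. By
Lemma \ref{lem:taylor},
\begin{equation}\label{eq:deriv}
 p'_{n,A}(\alpha)=\frac{\kappa_n}{N_n}\big(\nu_n^+(A)-\nu_n^-(A)\big).
\end{equation}

Fix $A\in\cC$. We apply (L) to the series $\eta_A^\pm(V_{n,0})$. Its terms
converge in probability by Lemma \ref{lem:weights}, since $y^\alpha\log y$
extends continuously to $y=0$ with value $0$. The $h$-th term is at most
$|\lambda_h(V_{n,0})|$, it vanishes for $|h|>s_n$, and
\[
 \lambda_h^+(V_{n,0})\le\psi(V_{n,0})\psi(V_{n,h}),\qquad
 \lambda_h^-(V_{n,0})\le\sup_{0<y\le1}y^\alpha|\log y|<\infty .
\]
So uniform integrability follows from \eqref{eq:psi1}. The tail condition of
(L) follows from \eqref{eq:psi2} for the $\lambda_h^+$, and for the
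$\lambda_h^-$ it is (M*). Hence
\begin{equation}\label{eq:L1}
 \eta_A^\pm(V_{n,0})\to\eta_A^\pm(Y)\ \text{ in }L_1,\qquad
 \nu^\pm(\R^d)=\sum_hE|\lambda_h(Y)|<\infty .
\end{equation}

Next let $f:=\eta_A^\pm$ and $f_n:=f\wedge b_n$. Then
\[
 \nu_n^\pm(A)=Z_n(\kappa_n^{-1/2}f_n)+E[f_n(V_{n,0})]
 +\frac1{\kappa_n}\sum_{t=1}^n(f-f_n)(W_{n,t}).
\]
The first term is $o_P(1)$ by \eqref{eq:negl}, because
$Q_n(\kappa_n^{-1/2}f_n)\le b_n^2Q_n(g_{\R^d})/\kappa_n\to0$. The last term
is non-negative, and its mean $E[(f(V_{n,0})-b_n)^+]$ tends to $0$ by
\eqref{eq:L1}. For the same reason the middle term tends to $\nu^\pm(A)$.
Thus $\nu_n^\pm(A)\to\nu^\pm(A)$ in probability for all $A\in\cC$. By Lemma
\ref{lem:strips} (ii) and \eqref{eq:deriv}, $p'_{n,A}(\alpha)$ tends in
probability to the bounded function $\nu^+(A)-\nu^-(A)$, uniformly on $\cA$.

Finally, since the weights sum to $1$ and $Y$ is a positive multiple of
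$\Theta$,
\[
 \nu^+(A)-\nu^-(A)=-E\Big[\sum_hw_h(\Theta)\ind{A}(z_h(\Theta))
 \sum_lw_l(\Theta)\log\frac{\|\Theta_l\|}{\|\Theta_h\|}\Big].
\]
With absolute values inside, this expectation is at most
$2\sum_hE|\lambda_h(Y)|<\infty$. So we may apply \eqref{eq:RS} to the two
functions $F^\pm(x):=\ind{A}(x_i)\sum_l\lambda_l^\pm(x)$ and subtract. The
result is $E[F^-(\Theta)]-E[F^+(\Theta)]=d_A$.
\end{proof}

\end{document}
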